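\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}

\title{Matching Bounds and Exact Constants\\ for the $s$-Energy of Averaging Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest $s$-energy of an $n$-agent symmetric averaging system with parameter $\rho$ to within a factor $C^n$, for an absolute constant $C$, simultaneously for all $n\geq 3$, $0<s\leq 1$ and $0<\rho\leq 1/3$. In general the answer is not a power of $\rho$: for fixed $n$ and $s\leq 1/2$, its order is $\rho^{-1-(n-2)(1-s)}(\ln 1/\rho)^{(n-3)(1-s)}$. We also lower Chazelle's bound of $(3/\rho s)^{n-1}$ to $4(1/\rho s)^{n-1}$, in which the base is optimal. Finally, for fixed $n$ and $\rho<1/2$, we find the exact asymptotics, leading constant included, of the worst-case $s$-energy as $s\to0$ and of the worst-case communication count as the precision tends to $0$.
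\end{abstract}

\section{Introduction}

When agents repeatedly average their positions over an undirected network, they converge even if the network changes arbitrarily and is never connected. The $s$-energy, introduced by Chazelle~\cite{total}, makes this fact quantitative. Bounds on it translate into convergence rates for opinion dynamics, flocking and synchronization~\cite{total,sharp,CK}. Its worst-case value was known, up to a constant factor per agent, at the two ends of the range $0<s\leq 1$. We determine it to that accuracy over the whole range, for $\rho\leq 1/3$. At the lower end, which governs convergence rates, we also remove the constant factors.

A simple process shows what the second result means. Place $n$ opinions in $[0,1]$ and fix $0<\rho<1/2$. A {\em meeting} gathers any group whose opinions span an interval of length $D\geq\eps$ and relocates them at will in that interval, at distance at least $\rho D$ from both ends. How many meetings can be held? We show that, as $\eps\to0$, the maximum is asymptotic to
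\[
\frac{(\ln 1/\eps)^{n-1}}{(n-1)!\,\ln\frac{1}{1-2\rho}\,\bigl(\ln\frac{1}{1-\rho}\bigr)^{n-2}}\,.
\]

\paragraph{Averaging systems.}
Fix $\rho\in(0,1/2]$ and let $n$ agents start in $[0,1]$. At each time $t$, an arbitrary undirected graph $G_t$ on the agents is chosen, with a self-loop at each one. If $[x,x']$ is the smallest interval containing the neighbors of an agent, the agent moves to an arbitrary point $y$ with
\begin{equation}\label{model}
x+\rho(x'-x)\leq y\leq x'-\rho(x'-x).
\end{equation}

\paragraph{The $s$-energy.}
Draw the edges of $G_t$ as segments of the line. Their union consists of disjoint intervals, called {\em blocks}. The {\em $s$-energy} is the sum of the $s$-th powers of the block lengths over all times, and $\E_n(s)$ denotes its supremum over all $n$-agent systems with parameter $\rho$. The {\em communication count} $\Cc_\eps(n)$ is the largest possible number of times at which $G_t$ has an edge of length at least $\eps$.

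\paragraph{The results.}
Chazelle~\cite{sharp} proved that $\E_n(s)\leq(3/\rho s)^{n-1}$, and in fact $\E_n(s)\leq 2(2/\rho s)^{n-1}$. He matched this up to a factor $C^n$ when $s=O(1/\ln\frac1\rho)$ and $\rho\leq1/3$. Chazelle and Karntikoon~\cite{CK}, who cite this as the best general bound, proved that $\E_n(1)\leq 3en\rho^{-\lfloor n/2\rfloor}$, which matches a lower bound from~\cite{total} in the same sense. Write
\[
L=\ln(1/\rho)\qquad\text{and, for } s>1/2,\qquad T=\min\{L,\,1/(2s-1)\}.
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that $C^{-n}M\leq\E_n(s)\leq C^nM$ for all $n\geq3$, $0<\rho\leq1/3$ and $0<s\leq1$, where
\[
M=\begin{cases}
\,s^{-2}\rho^{-1-(n-2)(1-s)}\,(L+1/s)^{(n-3)(1-s)} & \text{if } s\leq 1/2;\\[3pt]
\,\rho^{-n/2}\;T^{(n-3)(1-s)} & \text{if } s>1/2 \text{ and $n$ is even;}\\[3pt]
\,\rho^{s-(n+1)/2}\,\bigl(T(T+L/n)\bigr)^{(n-3)(1-s)/2} & \text{if } s>1/2\text{ and $n$ is odd.}
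\end{cases}
\]
\end{theorem}

For fixed $n$, this gives the worst case up to a constant factor, uniformly in $\rho$ and $s$. If we fix $s$ as well and let $\rho\to0$, a power of $\ln(1/\rho)$ appears. Its exponent is $(n-3)(1-s)$ for $s\leq 1/2$. Past $s=1/2$, it is half of that expression for odd $n$ and zero for even $n$. For example, $\E_5(1/2)$ has order $\rho^{-5/2}\ln(1/\rho)$, where the bound of~\cite{sharp} is $O(\rho^{-4})$.

The next two theorems concern exact constants. For $j=1,2$, put $\alpha_j=1-(1-j\rho)^s$ and $\kappa_j=\ln\frac{1}{1-j\rho}$.

\begin{theorem}\label{pole}
For all $n\geq2$, $0<\rho\leq1/2$ and $0<s\leq1$,
\[
\E_n(s)\leq\frac{1+1/\alpha_2}{(1-\alpha_1)^2\,\alpha_1^{\,n-2}}\leq 4\Bigl(\frac{1}{\rho s}\Bigr)^{n-1}.
\]
For fixed $n$ and $\rho<1/2$, the first bound is asymptotically exact:
$\;\lim_{s\to0}s^{n-1}\E_n(s)=1/(\kappa_2\kappa_1^{n-2})$.
\end{theorem}

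Letting $\rho\to0$ in this limit shows that, for every $n$, the factor $4$ cannot be lowered below $1/2$.

\begin{theorem}\label{count}
For fixed $n\geq2$ and $0<\rho<1/2$, as $\eps\to0$,
\[
\Cc_\eps(n)=(1+o(1))\,\frac{(\ln1/\eps)^{n-1}}{(n-1)!\,\kappa_2\,\kappa_1^{n-2}}\,.
\]
\end{theorem}

The upper and lower bounds on $\Cc_\eps(n)$ in~\cite{sharp} differ by a factor exponential in $n$. We prove our upper bounds in \S\ref{upper} and \S\ref{constants} and our lower bounds in \S\ref{lower}. Three remarks relate them to earlier work.

\begin{enumerate}
\item
For graphs with at most $m$ components, Chazelle and Karntikoon~\cite{CK} bound the $s$-energy by $(O(mn)/s)^m\rho^{1-n}$. They also construct twist systems with $m$ blocks and energy $\Omega(1/s)^m\rho^{(m-1)s-\lfloor(n+m-1)/2\rfloor}$. For $m=n-1,1,2$, these exhibit the powers of $\rho$ in Theorem~\ref{main}, but not the factors involving $L$ and $T$. We place no restriction on the graphs and do not study the dependence on $m$.

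\item
We borrow twist systems from~\cite{sharp}. From~\cite{CK} we borrow a geometrically weighted potential (Lemma~\ref{load}) and the idea of splitting the system at a large gap and charging the ensuing period to the step that bridges it. The new ingredient in \S\ref{upper} is a pair of coupled nonlinear inequalities, which bound the energy in terms of the pull exerted on each end of the system. In \S\ref{constants} we refine the pair accounts of~\cite{sharp}, with a new sharing rule and general concave balances. Recursive lower-bound constructions go back to~\cite{total}.

\item
Our upper bounds cover products of type-symmetric stochastic matrices with positive diagonals and nonzero entries at least $\rho$. For fixed $n$ and $\rho\leq 1/(3n)$, the order $M$ is attained in that subclass too (\S\ref{apps}). The exact constants are claimed for the model~(\ref{model}), not for the subclass.
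\end{enumerate}

Below, $C$ and $\gamma$ denote large and small positive absolute constants, whose values may change from line to line.

\section{Twist Systems and Their Loads}\label{twist}

A {\em twist step} takes $k$ points $x_1\leq\cdots\leq x_k$ to $y_1\leq\cdots\leq y_k$. It selects indices $u<v$, keeps $y_i=x_i$ for $i\notin[u,v]$, and satisfies
\begin{equation}\label{tw}
y_c\geq x_u+\rho(x_{c+1}-x_u),\qquad y_{c+1}\leq x_v-\rho(x_v-x_c)\qquad(u\leq c<v).
\end{equation}
In particular, the points that move stay in $[x_u,x_v]$. The step has {\em length} $x_v-x_u$ and energy $(x_v-x_u)^s$.

By \cite[Theorem~2.1]{sharp}, sorting the agents and processing the blocks one at a time turns an averaging system into a sequence of twist steps, one for each block of positive length and with that length. We recall why. In a block $[x_u,x_v]$, any agent with a neighbor at or to the left of $x_c$ lands at or to the left of $x_v-\rho(x_v-x_c)$. The agents $u,\ldots,c$ qualify. So does one more: either $x_{c+1}=x_c$, or some edge spans $[x_c,x_{c+1}]$. This gives the second inequality in~(\ref{tw}), and the first is its mirror image.

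It therefore suffices to prove upper bounds for {\em runs}, by which we mean finite sequences of twist steps. The diameter never increases during a run. We denote its initial value by $d$ and discard any steps taken after it reaches $0$.

\paragraph{Loads.}
Gap $c$ has length $g_c=x_{c+1}-x_c$, and a step {\em covers} it if $u\leq c<v$. Let $\Phi_c$ be the sum of $g_c$, measured just before the step, over the steps covering $c$. Put $Q=5/\rho$ and $R=3Q$. The {\em left} and {\em right loads} of a $k$-point run are
\[
\lambda=\sum_{c=1}^{k-1}Q^{-c}\,\Phi_c\,,\qquad \mu=\sum_{c=1}^{k-1}Q^{-(k-c)}\,\Phi_c\,.
\]

\begin{lemma}\label{load}
Every run satisfies $\lambda+\mu\leq d$.
\end{lemma}

\proof
Fix $c$ and consider $\sum_{i\leq c}\rho^{i-1}x_i$. A step with $u>c$ leaves it unchanged. If $u\leq c$, take $x_u$ as the origin and let $w=\min\{c,v-1\}$. By~(\ref{tw}),
\[
\sum_{i=u}^{w}\rho^{i-1}(y_i-x_i)\geq\sum_{i=u}^{w}(\rho^ix_{i+1}-\rho^{i-1}x_i)=\rho^wx_{w+1}.
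\]
If $c<v$, this is the entire change, and it is at least $\rho^cg_c$. If $c\geq v$, the only other term is $\rho^{v-1}(y_v-x_v)\geq-\rho^{v-1}x_v$, so the change is nonnegative. The total increase over the run is at most $d/(1-\rho)\leq2d$. Hence $\rho^c\Phi_c\leq2d$ and $\lambda\leq2d\sum_{c\geq1}5^{-c}=d/2$. By symmetry, $\mu\leq d/2$.
\proofend

Loads are additive over time. If a run never covers gap $c$, it splits into a run on the points $1,\ldots,c$ and a run on the points $c+1,\ldots,k$. Their (left, right) loads are bounded, respectively, by
\begin{equation}\label{split}
(\lambda,\;Q^{k-c}\mu)\qquad\text{and}\qquad(Q^c\lambda,\;\mu).
\end{equation}

\paragraph{Rounds.}
We partition a run into consecutive rounds. Let $d_r$ be the diameter at the start of round $r$. Since $\sum_c3^{-\min\{c,k-c\}}<1$, some gap satisfies $g_c\geq3^{-\min\{c,k-c\}}d_r$. Choose one and call it the {\em cut}. The round ends with the first step that covers the cut, its {\em closing step}, and is then said to be {\em closed}. If there is no such step, it lasts until the end of the run and is {\em open}.

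Let $\lambda_r,\mu_r$ be the loads of round $r$, and put $\omega_r=\lambda_r+\mu_r$. A gap cannot shrink in a step that does not cover it. Thus a closed round with cut $c$ satisfies
\begin{equation}\label{closed}
d_r\leq R^c\lambda_r\qquad\text{and}\qquad d_r\leq R^{k-c}\mu_r.
\end{equation}

To sum over rounds, we use an elementary fact. If $w_r\geq0$, $W_r:=\sum_{i\geq r}w_i\leq d_r$ and $0<\tau\leq1$, then
\begin{equation}\label{tail}
\sum_rw_r\,d_r^{\tau-1}\leq\sum_r\int_{W_{r+1}}^{W_r}z^{\tau-1}\,dz=W_1^\tau/\tau.
\end{equation}

\begin{lemma}\label{sum}
For $0\leq a<s$, we have $\sum_r\lambda_r^a\,\omega_r^{1-a}\,d_r^{s-1}\leq(s-a)^{a-1}\lambda^ad^{s-a}$. The same holds for the right loads.
\end{lemma}

\proof
Let $\tau=(s-a)/(1-a)$, so that $s-a\leq\tau\leq1$. By H\"older's inequality, the sum is at most $\lambda^a\bigl(\sum_r\omega_rd_r^{\tau-1}\bigr)^{1-a}$. Lemma~\ref{load}, applied from round $r$ onward, gives $\sum_{i\geq r}\omega_i\leq d_r$. Now use~(\ref{tail}).
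\proofend

\section{Bounding the $s$-Energy}\label{upper}

We bound the energy one gap at a time. Consider a run on $k=p+q$ points, where $p,q\geq1$. Let $S$ be the sum of $g_p^s$ over the steps that cover gap $p$.

A recursion on diameters alone would let every round spend the worst-case energy of a smaller system. This overcounts, because the rounds share a limited supply of load. When the cut lies to the right of gap $p$, the relevant subsystem keeps the left end of the whole system, and we bound its energy by its left load. When the cut lies to the left, we use its right load. In both cases the closing step supplies load at the opposite end, which limits the number of rounds.

We use exponents $a,b$ and factors $X,Y$ chosen in one of two ways:
\begin{itemize}
\item[(i)] $0<a=b\leq1/2$ and $a<s$, with $X=Y=(s-a)^{a-1}$;
\item[(ii)] $1/2<a<s$ and $b=1-a$, with $X=(s-a)^{a-1}$ and $Y=4(s-1/2)^{-s}$.
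\end{itemize}
In both settings, $a+b\leq1$, $X\geq1$ and $Y\geq(s-b)^{b-1}\geq1$. Define
\[
K_{p,q}=\frac Rs\,(4R^{1-b}Y)^{p-1}(4R^{1-a}X)^{q-1},\qquad
Z_q=\begin{cases}Y&\text{if }q=1,\\ X&\text{if }q\geq2.\end{cases}
\]

\begin{lemma}\label{key}
In either setting, every run on $p+q$ points satisfies
\begin{align}
S&\leq K_{p,q}\,\lambda^ad^{s-a},\label{A}\\
S&\leq (Y/Z_q)\,K_{p,q}\,\mu^bd^{s-b},\label{B}\\
S&\leq K_{p,q}\,d^s/(sZ_q)\qquad\text{if }p+q\geq3.\label{Cineq}
\end{align}
\end{lemma}

\proof
We use induction on $k=p+q$, first in setting (i) and then in setting (ii). For $k=2$, each step is a round, with $\lambda_r=\mu_r=d_r/Q$. Lemma~\ref{load} and~(\ref{tail}), with $w_r=\lambda_r$, give $S\leq Q\lambda^s/s$. Since $\lambda=\mu\leq d$, both~(\ref{A}) and~(\ref{B}) follow.

Let $k\geq3$. Write $K=K_{p,q}$ and $Z=Z_q$, and let $S_r$ be the contribution of round $r$ to $S$. We show that the closed rounds together contribute at most half of each claimed bound, and that the same is true of the open round. From $a+b\leq1$ and $(4Y)^{p-1}(4X)^{q-1}\geq4Z$, we have
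\begin{equation}\label{cap}
R^{pa+q(1-a)}\leq\frac K{4Z}\qquad\text{and}\qquad R^{p(1-b)+qb}\leq\frac K{4Z}.
\end{equation}

\medskip\noindent
$\bullet$ {\em A closed round with cut $c\geq p$.} Put $j=k-c\leq q$. If the closing step covers gap $p$, then $g_p\leq\min\{Q^p\lambda_r,d_r\}$ at that step, so it contributes at most $R^{pa}\lambda_r^ad_r^{s-a}$. The earlier steps contribute nothing if $c=p$. If $c>p$, then $Z=X$, and by~(\ref{split}) and the induction hypothesis~(\ref{A}) they contribute at most $K_{p,q-j}\lambda_r^ad_r^{s-a}$. Here $K_{p,q-j}R^{j(1-a)}=K/(4X)^j\leq K/(4Z)$. Multiply both contributions by $(R^j\mu_r/d_r)^{1-a}$, which is at least $1$ by~(\ref{closed}). With~(\ref{cap}), this yields
\[
S_r\leq\frac K{2Z}\,\lambda_r^a\,\mu_r^{1-a}\,d_r^{s-1}.
\]

\noindent
$\bullet$ {\em A closed round with cut $c<p$.} The closing step contributes at most $R^{qb}\mu_r^bd_r^{s-b}$. By~(\ref{split}) and~(\ref{B}), the earlier steps contribute at most $(Y/Z)K_{p-c,q}\,\mu_r^bd_r^{s-b}$, and $(Y/Z)K_{p-c,q}R^{c(1-b)}\leq K/(4Z)$. Multiplying by $(R^c\lambda_r/d_r)^{1-b}\geq1$ and using~(\ref{cap}), we find that
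\[
S_r\leq\frac K{2Z}\,\lambda_r^{1-b}\,\mu_r^{b}\,d_r^{s-1}.
\]

\noindent
$\bullet$ {\em Summing the closed rounds.} Since $a\leq1-b$, both cases give
\[
S_r\leq\frac K{2Z}\,\min\bigl\{\lambda_r^a\omega_r^{1-a},\;\mu_r^b\omega_r^{1-b},\;\omega_r\bigr\}\,d_r^{s-1}.
\]
By Lemma~\ref{sum}, with exponents $a$, $b$ and $0$, the closed rounds contribute at most
\[
\frac K{2Z}\,\min\bigl\{X\lambda^ad^{s-a},\;Y\mu^bd^{s-b},\;d^s/s\bigr\}.
\]
This is what we need for~(\ref{B}) and~(\ref{Cineq}), and also for~(\ref{A}) when $Z=X$.

The remaining case is~(\ref{A}) in setting (ii) with $q=1$, where $K=\frac Rs(4R^aY)^{p-1}$ and $p\geq2$. Consider first the initial stretch of closed rounds with cut $p$. Each has $S_r\leq d_r^s$, and $w_r:=d_r/R\leq\min\{\mu_r,R^{p-1}\lambda_r\}$ by~(\ref{closed}). By Lemma~\ref{load} and~(\ref{tail}), the stretch contributes at most
\[
\frac Rs\,\min\{d,R^{p-1}\lambda\}^s\leq\frac Rs\,R^{(p-1)a}\lambda^ad^{s-a}\leq\frac K4\,\lambda^ad^{s-a}.
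\]
The other closed rounds, if any, form a run that begins with a cut $c<p$. Its initial diameter $d'$ is thus at most $\min\{d,R^{p-1}\lambda\}$. Apply to it inequality~(\ref{A}) of setting (i), with both exponents equal to $1/2$. Since $4(s-1/2)^{-1/2}\leq Y$, it contributes at most
\[
\frac Rs\,(R^{1/2}Y)^{p-1}\lambda^{1/2}(d')^{s-1/2}
\leq\frac Rs\,(R^{1/2}Y)^{p-1}\lambda^{1/2}(R^{p-1}\lambda)^{a-1/2}d^{s-a}
\leq\frac K4\,\lambda^ad^{s-a}.
\]

\noindent
$\bullet$ {\em The open round.} If its cut is $p$, it contributes nothing. If its cut is $c=k-j>p$, then $Z=X$, and~(\ref{split}) and the induction hypothesis give
\[
S_r\leq K_{p,q-j}\lambda^ad^{s-a}\leq\frac K{4Z}\lambda^ad^{s-a},\qquad
S_r\leq YK_{p,q-j}(Q^j\mu)^bd^{s-b}\leq\frac{YK}{4Z}\mu^bd^{s-b}.
\]
If its cut is $c<p$, they give
\[
S_r\leq K_{p-c,q}(Q^c\lambda)^ad^{s-a}\leq\frac K4\lambda^ad^{s-a},\qquad
S_r\leq\frac YZK_{p-c,q}\,\mu^bd^{s-b}\leq\frac K{4Z}\mu^bd^{s-b}.
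\]
Since $\lambda,\mu\leq d$, we also have $S_r\leq Kd^s/(4Z)$ in both cases. The open round therefore contributes at most a quarter of each of the three bounds.
\proofend

\noindent{\em Proof of the upper bound in Theorem~\ref{main}.}
Since $(x_v-x_u)^s\leq\sum_{u\leq p<v}g_p^s$, the energy is at most the sum of $S$ over the $n-1$ gaps. By reflection, each gap can be treated with $p\leq q$, which forces $q\geq2$. By~(\ref{Cineq}),
\begin{equation}\label{total}
\E_n(s)\leq n\,\max\bigl\{K_{p,q}/(sX)\,:\;p+q=n,\ p\leq q\bigr\}.
\end{equation}
In setting (i), this becomes
\begin{equation}\label{sym}
\E_n(s)\leq C^ns^{-2}\rho^{-1-(n-2)(1-a)}X^{n-3}.
\end{equation}
We will use the facts that $L>1$ and that $z^{1/z}\leq2$ for $z>0$.

If $s\leq1/2$, choose $a=s-1/(L+1/s)$. Then $\rho^{a}\leq e\rho^{s}$ and $X\leq2(L+1/s)^{1-s}$, so~(\ref{sym}) gives $\E_n(s)\leq C^nM$.

If $s>1/2$, then $T\geq1$ and $T^{2s-1}\leq T^{1/T}\leq2$. Choose $a=1/2-1/(4L)$. Then $s-a\geq1/(4T)$, so $X\leq(4T)^{1/2+1/(4L)}\leq CT^{1-s}$. For either parity of $n$, we obtain
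\begin{equation}\label{even}
\E_n(s)\leq C^n\rho^{-n/2}\,T^{(n-3)(1-s)}.
\end{equation}
This settles the even case. It also settles the odd case when $(2s-1)L\leq4n$, because then $\rho^{-n/2}\leq e^{2n}\rho^{s-(n+1)/2}$.

Finally, let $n=2m+1$ and $(2s-1)L>4n$, so that $T=1/(2s-1)$. Use setting (ii) with $a=s-n/L$. We have $2a-1>1/(2T)$ and
\[
X=(L/n)^{1-a}\leq\min\bigl\{\sqrt L,\;2(L/n)^{1-s}\bigr\},\qquad \sqrt T\leq Y=4(2T)^s\leq16\,T^{1-s}.
\]
Hence $K_{p-1,q+1}/K_{p,q}=R^{1-2a}X/Y\leq e^{-L/(2T)}\sqrt{L/T}\leq1$, and the maximum in~(\ref{total}) occurs at $p=m$. Therefore $\E_n(s)\leq C^n\rho^{a-m-1}(XY)^{m-1}$. As $\rho^a=e^n\rho^s$ and $XY\leq 32(TL/n)^{1-s}$, this is at most $C^nM$.
\proofend

\section{The Leading Constants}\label{constants}

The recursion of \S\ref{upper} loses a constant factor per agent. To avoid this, we keep an account for each pair of points, as in~\cite{sharp}. There, a pair divides its surplus equally between the two pairs nested directly inside it. We divide it in proportion to the demand on each side.

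Call a twist step {\em narrow} if $v=u+1$ and {\em wide} otherwise. A {\em gauge} is a continuous, concave, nondecreasing function $h$ on $[0,1]$ with $h(0)=0$. Write $\Delta h(D,z)=h(D)-h((1-z)D)$. By concavity, $\Delta h(D,z)/z$ is nondecreasing in $z\in(0,1]$.

\begin{lemma}\label{accounts}
Let $k_0\in\{1,2\}$, and let $h_{k_0},\ldots,h_{n-1}$ be gauges such that
\begin{equation}\label{gauge}
\Delta h_{k+1}(D,\rho z)\geq\Delta h_k(D,z)\qquad(k_0\leq k<n-1;\ \ D,z\in[0,1]).
\end{equation}
Then $P=\sum_{j-i\geq k_0}h_{j-i}(x_j-x_i)$ never increases in a twist step. If $k_0=1$, a narrow step of length $D$ lowers $P$ by at least $\Delta h_1(D,2\rho)$. If $k_0=2$, a wide step of length $D$ lowers it by at least $\Delta h_2(D,\rho)$.
\end{lemma}

\proof
Put $\xi_i=x_i-x_u$ and $\zeta_i=x_v-x_i$ for $u\leq i\leq v$, and $\xi_i=\zeta_i=0$ otherwise. By~(\ref{tw}), for all $i<j$,
\[
y_i\geq x_i-\xi_i+\rho\,\xi_{i+1}\qquad\text{and}\qquad y_j\leq x_j+\zeta_j-\rho\,\zeta_{j-1}.
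\]
Let $D_{i,j}=x_j-x_i+\xi_i+\zeta_j$. If $D_{i,j}=0$, the account of $(i,j)$ is empty before and after the step. Otherwise, set
\[
z_{i,j}=(\xi_i+\zeta_j)/D_{i,j},\qquad z'_{i,j}=\rho(\xi_{i+1}+\zeta_{j-1})/D_{i,j}.
\]
Then $x_j-x_i=(1-z_{i,j})D_{i,j}$ and $0\leq y_j-y_i\leq(1-z'_{i,j})D_{i,j}$. So the account grows by at most its {\em demand} $\Delta h_{j-i}(D_{i,j},z_{i,j})$ minus its {\em surplus} $\Delta h_{j-i}(D_{i,j},z'_{i,j})$. If $j-i>k_0$, we share the surplus between $(i+1,j)$ and $(i,j-1)$ in the ratio $\xi_{i+1}:\zeta_{j-1}$.

We check that every demand is met. Fix $(i,j)$, and write $k=j-i$ and $D=D_{i,j}$. If $\xi_i>0$, then $u<i\leq v$, so $D_{i-1,j}=D$ and $\zeta_{j-1}\geq\zeta_j$. By concavity, the amount received from $(i-1,j)$ is
\[
\frac{\xi_i}{\xi_i+\zeta_{j-1}}\,\Delta h_{k+1}\Bigl(D,\frac{\rho(\xi_i+\zeta_{j-1})}D\Bigr)\geq\frac{\xi_i}{\xi_i+\zeta_j}\,\Delta h_{k+1}(D,\rho z_{i,j}).
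\]
By~(\ref{gauge}), this covers a fraction $\xi_i/(\xi_i+\zeta_j)$ of the demand. Symmetrically, if $\zeta_j>0$, the pair $(i,j+1)$ covers a fraction $\zeta_j/(\xi_i+\zeta_j)$. If $\xi_i=\zeta_j=0$, there is no demand.

It follows that $P$ drops by at least the total surplus of the pairs with $j-i=k_0$. To conclude, note that $z'_{u,u+1}=2\rho$ in a narrow step and $z'_{u,u+2}=\rho$ in a wide one, and that $D_{i,j}=x_v-x_u$ for these pairs.
\proofend

\noindent{\em Proof of the upper bounds in Theorem~\ref{pole}.}
On $[0,1]$, write $f(z):=1-(1-z)^s=\sum_{i\geq1}f_iz^i$. The coefficients $f_i$ are nonnegative and sum to $1$. Both $\rho^i$ and $z^i$ are nonincreasing in $i$, so Chebyshev's sum inequality gives $f(\rho z)\geq f(\rho)f(z)=\alpha_1f(z)$. Hence the gauges $h_k(D)=\alpha_1^{-k}D^s$ satisfy~(\ref{gauge}).

Put $B=\alpha_1^{2-n}/(1-\alpha_1)^2$. Initially, $P\leq\sum_{k<n}(n-k)\alpha_1^{-k}\leq B/\alpha_1$. With $k_0=1$, a narrow step of length $D$ lowers $P$ by at least $\alpha_2D^s/\alpha_1$, so the narrow steps have total energy at most $B/\alpha_2$. With $k_0=2$, a wide step lowers $P$ by at least $D^s/\alpha_1$, so the wide steps have total energy at most $B$. This proves the first inequality. The second follows from $\rho s\leq\alpha_1\leq1/2$ and $\alpha_2\geq2\rho s$. Since $\alpha_j/s\to\kappa_j$, we also get $\limsup_{s\to0}s^{n-1}\E_n(s)\leq1/(\kappa_2\kappa_1^{n-2})$.
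\proofend

\noindent{\em Proof of the upper bound in Theorem~\ref{count}.}
Let $\Lambda=\ln(1/\eps)\geq1$. In this proof, implied constants depend on $n$ and $\rho$. It suffices to count the twist steps of length at least $\eps$. The wide ones number at most $\eps^{-s}B$, which is $O(\Lambda^{n-2})$ for $s=1/\Lambda$. For the narrow ones, let $Jh(D)=\int_0^Dh(x)\,dx/x$ and define
\[
h_0(D)=\min\Bigl\{1,\frac D{(1-2\rho)\eps}\Bigr\},\qquad h_1=\frac{Jh_0}{\kappa_2},\qquad h_{k+1}=\frac{Jh_k}{\kappa_1}+\frac3\rho\,h_k\quad(k\geq1).
\]
All these functions are linear near $0$. Because $(Jh)'(D)=h(D)/D$, induction shows that each $h_k$ with $k\geq1$ is a differentiable gauge for which $Dh_k'(D)$ is nondecreasing.

To verify~(\ref{gauge}), write $h=h_k$, $\eta=Dh'(D)$ and $\theta=\kappa_1^{-1}\ln\frac1{1-\rho z}\in[0,1]$. Then
\[
1-\theta=\frac1{\kappa_1}\ln\frac{1-\rho z}{1-\rho}\leq2(1-z).
\]
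We have $\Delta h(D,z)\leq h(D)$ and, for $z<1$, $\Delta h(D,z)\leq\eta\ln\frac1{1-z}\leq\frac{\eta z}{1-z}$. Averaging these bounds with weights $\theta$ and $1-\theta$ gives $\Delta h(D,z)\leq\theta h(D)+2z\eta$, which also holds for $z=1$. By concavity, $\rho z\eta\leq\Delta h(D,\rho z)$. By monotonicity, $\theta h((1-\rho z)D)\leq\Delta(Jh)(D,\rho z)/\kappa_1$. Therefore
\[
\Delta h(D,z)\leq\theta h((1-\rho z)D)+(1+2/\rho)\,\Delta h(D,\rho z)\leq\Delta h_{k+1}(D,\rho z).
\]

Now $\Delta h_1(D,2\rho)=1$ for $D\geq\eps$. By Lemma~\ref{accounts}, at most $\sum_{k=1}^{n-1}(n-k)h_k(1)$ narrow steps have length $\eps$ or more. Each $h_k$ is a linear combination of $Jh_0,\ldots,J^kh_0$ with coefficients independent of $\eps$, the last one being $1/(\kappa_2\kappa_1^{k-1})$. Finally,
\[
J^kh_0(1)=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,h_0(e^{-t})\,dt=\frac{\Lambda^k}{k!}+O(\Lambda^{k-1}).
\]
Thus $\Cc_\eps(n)\leq\Lambda^{n-1}/\bigl((n-1)!\,\kappa_2\kappa_1^{n-2}\bigr)+O(\Lambda^{n-2})$.
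\proofend

\section{Applications}\label{apps}

\subsection{Products of stochastic matrices}

Consider $x(t+1)=A_tx(t)$, where each $A_t$ is stochastic, with a positive diagonal, a symmetric pattern of nonzero entries, and all nonzero entries at least $\rho$. Such a system obeys~(\ref{model}), so our upper bounds apply.

Conversely, any averaging step with parameter $n\rho$ can be realized by such a matrix. In each row, put weight $\rho$ on every neighbor and split the rest between the two extreme neighbors. The points reachable in this way include the whole interval that~(\ref{model}) allows for parameter $n\rho$. When $\rho\leq1/(3n)$, replacing $\rho$ by $n\rho$ changes $M$ by a factor bounded in terms of $n$ alone. So, for fixed $n\geq3$, the worst-case $s$-energy of these products has order $M$, uniformly in $0<s\leq1$ and $\rho\leq1/(3n)$.

\subsection{Opinion dynamics}

In the model of~\cite[\S4.2]{sharp}, opinions lie in $[0,1]^d$. At each step, one group of agents moves inside its bounding box, shrunk about its center by a factor $1-2\rho$. Let $V_t$ be the volume of the box at time $t$, before shrinking. As observed there, H\"older's inequality gives $\sum_tV_t^{s/d}\leq\E_n(s)$.

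Every step of our lower-bound constructions involves a single complete graph, so they can be carried out in this model along the main diagonal of the cube. The estimates of Theorems~\ref{main} and~\ref{pole} therefore hold, under the same hypotheses, for the supremum of $\sum_tV_t^{s/d}$. For the same reason, Theorem~\ref{count} answers the question about meetings in the introduction; see the end of \S\ref{lower}.

\section{The Lower Bound Proofs}\label{lower}

We now return to averaging systems. In a {\em clique step}, one group of agents forms a complete graph and the others stay in place. If the group spans $[z,z+D]$, its members can be sent to any points of $[z+\rho D,z+(1-\rho)D]$.

For $k\geq2$ and $\beta>0$, let $F_k(\beta)$ be the supremum of the $s$-energy over all finite sequences of clique steps in which $k$ agents start anywhere in $[0,1]$ and finish at a common point of $[0,\beta]$. To {\em play} $F_k(\beta)$ in an interval is to run a scaled copy of a sequence whose energy is arbitrarily close to this supremum. Clearly $F_k(\beta)\leq\E_k(s)$ and, by scaling,
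\begin{equation}\label{scale}
F_k(\theta\beta)\geq\theta^sF_k(\beta)\qquad(0<\theta\leq1).
\end{equation}
Two agents can shrink their distance by the factor $1-2\rho$ any number of times before meeting, so $F_2(1)=1/\alpha_2$. In parts A and B we assume that $\rho\leq1/3$, and then $F_2(1)\geq\gamma/(\rho s)$.

\begin{lemma}\label{anchor}
Let $0<d_r\leq1$ and $0<\beta_r<1$ for $1\leq r\leq N$, with $d_{r+1}\leq(1-2\rho)(1-\beta_r)d_r$. Then
\[
F_{k+1}\Bigl(\rho\sum_rd_r\Bigr)\geq\sum_rd_r^s\,F_k(\beta_r).
\]
\end{lemma}

\proof
In phase $r$, one agent waits at $z_r$, where $z_1=0$. The other $k$ play the mirror image of $F_k(\beta_r)$ in $[z_r,z_r+d_r]$. They finish at $z_r+D$, with $(1-\beta_r)d_r\leq D\leq d_r$. A clique step on all the agents sends the waiting one to $z_{r+1}=z_r+\rho D$. Since $d_{r+1}\leq(1-2\rho)D$, the same step can put the others in their starting positions for phase $r+1$. After phase $N$, we send everyone to $z_{N+1}\leq\rho\sum_rd_r$.
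\proofend

Take $\beta_r=\rho$ and $d_r=((1-2\rho)(1-\rho))^{r-1}$, and let $N\to\infty$. Since $\rho\sum_r d_r\leq 1$, we get
\begin{equation}\label{top}
\E_{k+1}(s)\geq F_{k+1}(1)\geq\frac\gamma{\rho s}\,F_k(\rho).
\end{equation}

\bigskip\noindent
{\bf A. Theorem~\ref{main} for $s\leq1/2$.}\
We claim that
\begin{equation}\label{rec}
F_{k+1}(\rho)\geq\gamma\,\Bigl(\frac{L+1/s}\rho\Bigr)^{1-s}F_k(\rho).
\end{equation}
By~(\ref{scale}) and~(\ref{top}), $F_{k+1}(\rho)\geq\gamma\rho^{s-1}s^{-1}F_k(\rho)$. This proves~(\ref{rec}) if $L\leq20/s$. It remains to show that $F_{k+1}(\rho)\geq\gamma(L/\rho)^{1-s}F_k(\rho)$ when $L\geq20$. The idea is to replay the smaller system at one fixed scale while an extra agent approaches it through about $L$ scales.

Let $\ell=\rho/L$ and $N=\lfloor L/(8\rho)\rfloor$. Start with a cluster of $k$ agents at $0$ and a lone agent at $\ell/\rho=1/L$. Suppose that the cluster is at $z$ and the lone agent at $z+D$, where $2\ell\leq D\leq\ell/\rho$. Join the lone agent to one member of the cluster. Move the former to $z+(1-\rho)D$ and the latter to $z+\ell$, as~(\ref{model}) permits. The $k$ cluster agents now span $[z,z+\ell]$. After a clique step, they play $F_k(\rho)$ in $[z+\rho\ell,z+(1-\rho)\ell]$ and regroup in $[z,z+2\rho\ell]$.

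The new distance lies between $(1-2\rho)D$ and $D$. Since $(1-2\rho)^N\geq e^{-4\rho N}\geq\sqrt\rho\geq2\rho$, this phase can be performed $N$ times. A last clique step gathers all $k+1$ agents at a point no larger than $2\rho\ell N+\ell\leq\rho$. Hence
\[
F_{k+1}(\rho)\geq N\bigl((1-2\rho)\ell\bigr)^sF_k(\rho)\geq\gamma(L/\rho)^{1-s}F_k(\rho),
\]
which proves~(\ref{rec}). Starting from $F_2(\rho)\geq\gamma\rho^{s-1}/s$, apply~(\ref{rec}) $n-3$ times and then~(\ref{top}). The result is $\E_n(s)\geq\gamma^nM$.
\proofend

\bigskip\noindent
{\bf B. Theorem~\ref{main} for $s>1/2$.}\
If $L<20$, then $M\leq C^n$ and the bound $\E_n(s)\geq1$ suffices. Assume that $L\geq20$. We use Lemma~\ref{anchor} with harmonically decreasing scales.

Let $x,\tau\geq1$ with $xe^\tau\leq1/(8\rho)$. Index the phases by $y=x,x+1,\ldots$, up to $xe^\tau$, and set $d_y=x/y$ and $\beta_y=1/(4y)$. The hypothesis of the lemma holds because $1/(y+1)\geq1/(2y)\geq2\rho+1/(4y)$. The sum $H$ of $1/y$ over these indices is at least $\tau$, and $F_k(\beta_y)\geq F_k(1/y)/4$. The lemma thus bounds $F_{k+1}(\rho xH)$ from below by $\frac14Hx^s\inf_y y^{1-s}F_k(1/y)$. Applying~(\ref{scale}) with $\theta=1/H$, we obtain
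\begin{equation}\label{harm}
F_{k+1}(\rho x)\geq\tfrac14\,\tau^{1-s}x^s\inf_{x\leq y\leq xe^\tau}y^{1-s}F_k(1/y).
\end{equation}

Put $\Gamma_k(y)=y^sF_k(1/y)$, which is nondecreasing in $y$ by~(\ref{scale}). Let $t=\max\{1,T/4\}$, so that $(2s-1)t\leq1$ and $t\leq L/4$. Suppose that $w\geq0$ and
\begin{equation}\label{range}
8e^t\leq y_0\leq y_0e^w\leq e^{-t}/(8\rho).
\end{equation}
We first show that
\begin{equation}\label{one}
F_{k+1}(\rho x)\geq\gamma\,(tx)^{1-s}\,\Gamma_k(y_0)\qquad\text{for}\quad y_0e^{-t}/8\leq x\leq y_0e^w.
\end{equation}
For $x\geq y_0$, use~(\ref{harm}) with $\tau=t$. In the range of the infimum, $y^{1-s}F_k(1/y)=y^{1-2s}\Gamma_k(y)\geq x^{1-2s}\Gamma_k(y_0)/e$. For $x<y_0$, apply~(\ref{scale}) to the bound at $y_0$. This loses only a factor $(x/y_0)^{2s-1}\geq1/(8e)$.

Next, use~(\ref{harm}) with $k+1$ in place of $k$, with $x=e^{-w}/(\rho y_0)$ and $\tau=t+w$. These values are admissible by~(\ref{range}). For every $y$ in the range of the infimum, $1/(\rho y)$ lies in $[y_0e^{-t},y_0e^w]$, so~(\ref{one}) gives $y^{1-s}F_{k+1}(1/y)\geq\gamma(t/\rho)^{1-s}\Gamma_k(y_0)$. It follows that
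\begin{equation}\label{two}
\Gamma_{k+2}(y_0e^w)\geq\frac\gamma\rho\,\bigl(t(t+w)\bigr)^{1-s}\,\Gamma_k(y_0).
\end{equation}

Let $0\leq w\leq L/(4n)$ and iterate~(\ref{two}), starting from $\Gamma_2(8e^t)\geq F_2(1)\geq\gamma/\rho$. Condition~(\ref{range}) holds throughout, because $64e^{2t+nw}\leq64e^{3L/4}\leq e^L$. For $2\leq2j\leq n$, we get
\[
\Gamma_{2j}\bigl(8e^{t+(j-1)w}\bigr)\geq(\gamma/\rho)^j\,\bigl(t(t+w)\bigr)^{(j-1)(1-s)}.
\]
If $n=2m+1$, take $w=L/(4n)$ and $j=m$. By~(\ref{top}) and the monotonicity of $\Gamma_{2m}$,
\[
\E_n(s)\geq\gamma\rho^{s-1}\,\Gamma_{2m}(1/\rho)\geq\gamma^n\rho^{s-m-1}\bigl(T(T+L/n)\bigr)^{(m-1)(1-s)}.
\]
If $n=2m$, take $w=0$ and $j=m-1$. By~(\ref{top}), and by~(\ref{one}) with $x=1$ and $y_0=8e^t$,
\[
\E_n(s)\geq\frac\gamma\rho\,t^{1-s}\,\Gamma_{n-2}(8e^t)\geq\gamma^n\rho^{-m}\,T^{(n-3)(1-s)}.
\]
In both cases, $\E_n(s)\geq\gamma^nM$.
\proofend

\bigskip\noindent
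{\bf C. Theorems~\ref{pole} and~\ref{count}.}\
Fix $\rho<1/2$ and $0<\delta<1-2\rho$, and put $\theta=1-\rho-\delta$. Let $n\geq3$. Suppose that $n-1$ agents share a point and the remaining one is at distance $D$; initially $D=1$. Leave one member of the cluster behind, and let the other $n-1$ agents take a clique step. They span an interval of length $D$, so they can be placed anywhere at distances between $\theta D$ and $(1-\rho)D$ from the agent left behind. They play $F_{n-1}(1)$ in this window of length $\delta D$.

We are now in the mirror image of the initial situation, with a distance of at least $\theta D$, and we can repeat. One final clique step gathers the agents. Therefore
\[
F_n(1)\geq\frac{\delta^s}{1-\theta^s}\,F_{n-1}(1).
\]
Recall that $F_2(1)=1/\alpha_2$. It follows that $\liminf_{s\to0}s^{n-1}F_n(1)\geq1/\bigl(\kappa_2\ln^{n-2}(1/\theta)\bigr)$. Letting $\delta\to0$ completes the proof of Theorem~\ref{pole}.

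For the communication count, define $N_2(x)=x/\kappa_2$ for $x\geq0$, $N_2(x)=0$ for $x<0$, and
\[
N_n(x)=\sum_{r\geq0}N_{n-1}\bigl(x-\ln(1/\delta)-r\ln(1/\theta)\bigr).
\]
We show by induction that, in any window of length at least $\eps e^x$, there is a finite sequence of at least $N_n(x)$ clique steps on $n$ agents that ends at a common point and in which every clique spans a length of at least $\eps$. If $N_n(x)=0$, start all the agents at one point and do nothing.

Otherwise, for $n=2$, shrink the distance by $1-2\rho$ as long as it remains at least $\eps$, and then let the agents meet. This takes at least $\lfloor x/\kappa_2\rfloor+1$ steps. For $n\geq3$, use the construction above, with one phase for each nonzero term of the sum and the inductive sequence in each window. Every such phase has $\delta D\geq\eps$. To finish, replace the last step of the last phase by a clique step on all $n$ agents, which spans at least as much and can gather them.

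Hence $\Cc_\eps(n)\geq N_n(\ln1/\eps)$. Comparing each sum with an integral gives, as $x\to\infty$,
\[
N_n(x)=(1+o(1))\,\frac{x^{n-1}}{(n-1)!\,\kappa_2\ln^{n-2}(1/\theta)}\,.
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{count}. Since all the steps used are meetings, it also proves the claim made in the introduction.
\proofend

\end{document}
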